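# A SHORT PROOF OF ARROW'S SUFFICIENCY THEOREM FOR CONSTRAINED MAXIMA OF A QUASI-CONCAVE FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the problem of maximizing $f(x)$ subject to $g(x)\ge 0$, $x\ge 0$, where $g$ is a vector function. With $L(x,y)=f(x)+y\,g(x)$, the first-order conditions of Kuhn and Tucker [5] at a pair $\bar x,\bar y$ are

$$\text{(KTL)}\qquad \bar L_x\le 0,\quad \bar L_x\bar x=0,\quad \bar x\ge 0;\qquad g(\bar x)\ge 0,\quad \bar y\,g(\bar x)=0,\quad \bar y\ge 0.$$

(A bar over a derivative indicates its value at $\bar x,\bar y$. Gradients and multipliers are rows, vector inequalities hold in every component, and $e_j$ is the $j$th unit vector.) Functions are defined only on the non-negative orthant, and differentiability is understood relative to it. A function $f$ is quasi-concave if all the sets $\{x\ge 0: f(x)\ge c\}$ are convex.

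Call $\bar x$ *degenerate* if the variables can be divided into two groups, $x=(x^1,x^2)$, so that

$$(1)\qquad \bar f_{x^1}=0,\qquad \bar f_{x^2}>0,\qquad \bar x^2=0.$$

For such points Arrow [1] introduced two regularity conditions.

**(R-1)** The derivative $f_{x^2}$ is continuous at $\bar x$.

**(R-2)** Given any $\xi^1$ with $\bar x^1+\xi^1\ge 0$, put $\psi(u)=f(\bar x^1+u\xi^1,0)-f(\bar x)$ for $0\le u\le 1$, and let $u^*=\inf\{u:\psi(u)\ne 0\}$. Whenever $u^*<1$, there is an $a>1$ for which

$$\limsup_{h\to 0+}\frac{\psi(u^*+ah)-\psi(u^*)}{\psi(u^*+h)-\psi(u^*)}>a.$$

His main result ([1], Theorem 4) is that (KTL) implies a constrained maximum if $f$ and $\bar y g$ are differentiable and quasi-concave, $\bar f_x\ne 0$, and (R-1) and (R-2) hold in case $\bar x$ is degenerate. We give a short proof under exactly these hypotheses.

The difficulty lies in the degenerate case, and the later treatments known to us make other assumptions there. Arrow and Enthoven ([2], Theorem 1(c)) take $f$ to be twice differentiable, and Ferland [4] generalizes their results for $C^2$ functions. When $f$ is differentiable and quasi-concave on an *open* convex set, a familiar perturbation argument of a few lines suffices (see Crouzeix and Ferland [3] for that setting). At a degenerate point, however, the perturbation leaves the orthant. We know of no proof under Arrow's hypotheses other than his own.

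Section 2 shows by examples that the theorem cannot be reduced to the open case by extending $f$, and that (R-2) does not follow from the other hypotheses, a question left open in [1]. The proof, which is independent of the examples, occupies Sections 3 and 4. Its main step is a single chord inequality, (6) below. In Section 5 the same step gives the twice differentiable case of Arrow and Enthoven.

## 2. Two Examples

In both examples there are two variables, $g(x)=-x_2$, $\bar x=0$, $\bar y=1$, and $\bar f_x=(0,1)$. Thus (KTL) holds and $\bar x$ is degenerate.

**Example A.** Let $f(x)=(1+x_1)x_2$. This function is quasi-concave on the orthant, since $c/(1+x_1)$ is convex for $c>0$. Condition (R-1) holds, and (R-2) is vacuous because $f(x_1,0)=0$. So Arrow's theorem applies.

Any differentiable extension of $f$ to an open set containing the orthant takes the value $-3\epsilon+o(\epsilon)$ at $(0,-3\epsilon)$ and at $(2,-\epsilon)$, but the value $-4\epsilon+o(\epsilon)$ at their midpoint. No such extension is quasi-concave.

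**Example B.** For $c>0$, put

$$\ell(c)=\log(e+1/c),\qquad \eta(c)=-\frac{c\,\ell'(c)}{\ell(c)}=\frac{1}{(1+ec)\,\ell(c)}.$$

Since $\ell>1$ and $0<\eta<1$, the function $c\,\ell(c)$ has the positive derivative $\ell(1-\eta)$, and it increases from $0$ to $\infty$. Set $f(0)=0$, and for any other $x\ge0$ let $f(x)$ be the unique $c>0$ satisfying

$$(2)\qquad \frac{x_1}{c\,\ell(c)}+\frac{x_2}{c}=1.$$

For fixed $c>0$, the inequality $f(x)\ge c$ is equivalent to the linear inequality $x_1/\ell(c)+x_2\ge c$. Hence $f$ is quasi-concave.

Away from the origin, the implicit function theorem shows that $f$ is continuously differentiable. With $c=f(x)$,

$$(3)\qquad f_x=\frac1D\left(\frac1{\ell(c)},\,1\right),\qquad D=1-\eta(c)\frac{x_1}{c\,\ell(c)},$$

and $1-\eta(c)\le D\le 1$ by (2). Also $c=x_2+x_1/\ell(c)\le x_1+x_2$. As $x\to0$, therefore, $c\to0$, $\ell(c)\to\infty$ and $\eta(c)\to0$. It follows that $f(x)=x_2+o(|x|)$ and, by (3), that $f_x\to(0,1)$.

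Thus $f$ is continuously differentiable on the whole orthant, and every hypothesis of Arrow's theorem other than (R-2) has been verified. Yet $f(x_1,0)>f(0)$ for all $x_1>0$, so the conclusion fails. Condition (R-2) can therefore be neither omitted nor deduced from the rest.

## 3. Growth of $f$ Along a Segment

**Lemma 1.** *Let $f$ be differentiable and quasi-concave, and let $x,\bar x\ge0$ satisfy $f(x)>f(\bar x)$. Suppose that some partial derivative $f_{x_j}$ is positive and continuous at $\bar x$. Then $\psi(u)=f[\bar x+u(x-\bar x)]-f(\bar x)$ is positive for $0<u\le1$, and*

$$(4)\qquad \limsup_{h\to0+}\frac{\psi(ah)}{\psi(h)}\le a\quad\text{for every }a>1.$$

**Proof:** For $0\le u\le1$ and $v\ge0$, put

$$(5)\qquad \phi(u,v)=f[\bar x+u(x-\bar x)+v\,e_j/\bar f_{x_j}]-f(\bar x).$$

Then $\phi$ is quasi-concave, $\phi(u,0)=\psi(u)$, and $\phi_v$ is continuous at $(0,0)$ with value $1$.

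Let $s$ be the largest zero of $\psi$ in $[0,1]$. Since $\psi(1)>0$, we have $s<1$ and $\psi>0$ on $(s,1]$. Let $u$ decrease to $s$, and write $c=\psi(u)$, so that $c\to0+$. Quasi-concavity on the chord from $(u,0)$ to $(0,c)$ gives

$$(6)\qquad \phi[tu,(1-t)c]\ \ge\ \min\{c,\phi(0,c)\}\ =\ c+o(c)\qquad(0\le t\le1),$$

where the right side does not depend on $t$.

If $s>0$, take $t=s/u$, which tends to $1$. Since $\phi(s,0)=0$ and $\phi_v(s,0)$ is finite, the left side of (6) is $O[(1-t)c]=o(c)$, a contradiction. Hence $s=0$, which is the first assertion.

Now take $t=1/a$. By the mean value theorem in $v$ and the continuity of $\phi_v$ at $(0,0)$, the left side of (6) is $\psi(u/a)+(1-1/a)c+o(c)$. Therefore $\psi(u/a)/\psi(u)\ge 1/a+o(1)$. With $u=ah$, this is (4). Q.E.D.

The two-variable function (5), and the use of a chord between its axes, come from Arrow's proof of his Lemma 1. He places both ends of the chord on one level curve. He then needs a monotonicity argument, a sequence extracted from (R-2), two sequences of solutions of level equations, and an estimate of a difference quotient formed from them ([1], (23)–(33)). As we recall it, the proof in [2] also solves a level equation, and it contains the idea of testing the chord above the end of an interval on which $\psi$ vanishes.

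The simplification here is that the ends of the chord need agree in value only to first order. The explicit point $(0,c)$ is then good enough, no level equation has to be solved, and both assertions are read off from (6).

The choice $t=s/u$ also avoids a small gap in [1]. When $u^*>0$, the argument following (33) there finds $\phi_v$ unbounded near $(u^*,0)$ and appeals to (R-1), which gives continuity only at $(0,0)$. We have used only the existence of $\phi_v(s,0)$.

## 4. Sufficiency of the Kuhn-Tucker-Lagrange Conditions

**Theorem 1** (Arrow). *Let $\bar x,\bar y$ satisfy* (KTL)*, where $f$ and $\bar y g$ are differentiable and quasi-concave on the non-negative orthant and $\bar f_x\ne0$. If $\bar x$ is degenerate, assume* (R-1) *and* (R-2)*. Then $\bar x$ maximizes $f$ on the set $\{x\ge0: g(x)\ge0\}$.*

**Proof:** A differentiable quasi-concave function $F$ has the standard property (see Mangasarian [6], Theorem 9.1.4) that

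$$(7)\qquad F(z)\ge F(\bar x)\quad\text{implies}\quad \bar F_x(z-\bar x)\ge0.$$

Indeed, $F\ge F(\bar x)$ on the segment from $\bar x$ to $z$, and we may differentiate along it at $\bar x$.

By (KTL), $\bar x$ is feasible. Suppose that $x$ is feasible and $f(x)>f(\bar x)$, and write $p=\bar f_x$. Since $\bar y g(x)\ge0=\bar y g(\bar x)$, we may apply (7) to $\bar y g$. Together with (KTL), this gives

$$(8)\qquad p(x-\bar x)\le\bar L_x(x-\bar x)=\bar L_x\,x\le0.$$

Every $z\ge0$ sufficiently near $x$ has $f(z)>f(\bar x)$. For these $z$, (7) and (8) give $pz\ge p\bar x\ge px$. Taking in turn $z=x+\epsilon e_i$, $z=(1-\epsilon)x$ and $z=x$, we find $p\ge0$, $px\le0$ and $px=p\bar x$. Hence

$$(9)\qquad p\ge0,\qquad px=p\bar x=0.$$

Let $x^2$ consist of the variables with $p_j>0$. There is at least one, since $p\ne0$. By (9), $x^2=\bar x^2=0$ and $\bar x$ is degenerate. Thus (R-1) holds and Lemma 1 applies. Its function $\psi$ is that of (R-2) for $\xi^1=x^1-\bar x^1$. The lemma gives $u^*=0$ and (4), contrary to (R-2). Q.E.D.

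The duality theorems of [1], Section 4, are not needed as intermediate steps. Arrow's other sufficiency results are special cases of Theorem 1. His Lemma 1 and Theorem 2 follow on taking $g(x)=\bar f_x(\bar x-x)$ and $\bar y=1$, and his Theorem 3 on taking $g=0$. His Theorems 5 and 6 follow because $\bar y g$ is quasi-concave when $g$ is either scalar and quasi-concave, or concave.

## 5. A Remark on the Theorem of Arrow and Enthoven

In [2] the constraints are separately quasi-concave, and twice differentiability takes the place of the regularity conditions. The proof above accommodates both changes.

**Theorem 2.** *Theorem 1 remains true after either or both of the following replacements.*

*(a) In place of the assumption on $\bar y g$, each component $g_i$ is differentiable and quasi-concave.*

*(b) In place of* (R-1) *and* (R-2)*, there are constants $K$ and $\alpha>0$ such that*

$$(10)\qquad |f_x(z)-\bar f_x|\le K|z-\bar x|^\alpha\quad\text{for all }z\ge0\text{ near }\bar x.$$

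**Proof:** (a) The assumption on $\bar y g$ was used only for (8). If $\bar y_i>0$, then $g_i(x)\ge0=g_i(\bar x)$. Applying (7) to each such $g_i$ and summing with weights $\bar y_i$ gives (8) again.

(b) Proceed as before up to (9). By (10), $f_x$ is continuous at $\bar x$, so Lemma 1 applies. By (9), $\psi'(0)=0$, and then (10) gives $\psi(h)=O(h^{1+\alpha})$. Fix $b$ with $2<b<2^{1+\alpha}$. By (4), $\psi(h)\ge\psi(2h)/b$ for all small $h>0$. Hence, for some $h_0>0$ and every $n$,

$$0<\psi(h_0)\le b^n\,\psi(2^{-n}h_0)=O\big[(b/2^{1+\alpha})^n\big].$$

The right side tends to zero, a contradiction. Q.E.D.

If $f$ is twice differentiable at $\bar x$, then (10) holds with $\alpha=1$, so Theorem 2 contains Theorem 1(c) of [2]. Example B shows that (10) cannot be weakened to continuity of $f_x$.
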